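# Shifted Grids: The Exact Power of a Correction GEMM for Gaussian Data at High Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

The SFP4 format runs several quantization grids on existing tensor cores by adding a thin, high-precision matrix product (a *correction GEMM*) to a low-bit one. We determine the accuracy limit of all schemes of this shape, with arbitrary encoders. The setting is i.i.d. Gaussian vectors of length $n$, grids with $N\to\infty$ levels, $n/\log N\to\infty$, and a vanishing number of scale and selector bits per entry. For a correction of width $\rho n/\log N$, the optimal normalized squared error is $(D(\rho)+o(1))/N^2$ when only the weights are quantized, and $(2D(\rho/2)+o(1))/N^2$ when both operands are. Here $D$ is given by a scalar variational formula that depends on the grids the hardware supports. The optimum is attained by the SFP4 decomposition with more shifts, taken along a generic direction. As $\rho$ grows, the gap to the information-theoretic limit tends to the KL divergence from the Gaussian to the best-scaled point density of the grid. In this regime, a Gaussian-quantile table and a correction of vanishing relative width therefore match the best vector quantizers.

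## 1 Introduction

Low-bit inference is fast when the quantized values can be fed directly to a tensor core. The most accurate formats do not allow this. Learned grid pairs [1] and trellis codes [2] must first be decoded to a wider type, which gives up the arithmetic savings.

Egiazarian et al. [1] proposed a way around this obstacle. Their SFP4 format lets each block shift the hardware grid, and repairs the product with a second, much thinner GEMM. They ask how much of the advantage of multiple grids can be kept in this way. They also ask whether hardware needs programmable lookup tables, or even decoders for formats such as QTIP.

These questions concern everything that software could do with a tensor core. An encoder may change basis, search over scales, feed back rounding errors, or solve a closest-vector problem, and it may put arbitrary real numbers in the correction. We find the optimum over all such encoders for i.i.d. Gaussian data, at high resolution and with vanishing metadata rate.

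**Contributions.** In this regime we prove the following.

1. **An exact law for width versus error** (Theorem 1). The critical width of the correction is $n/\log N$. The law covers programmable tables and fixed quantile tables of positive, locally Lipschitz densities.
2. **The operands share the correction.** When both weights and activations are quantized, they behave as if each had half of the width. No scheme gives both operands the full benefit.
3. **An optimal format** (Section 4). One correction term per block and per quantized operand suffices. The block sum in SFP4 becomes a weighted block sum.
4. **The value of hardware support** (Corollary 3). As the correction widens, the loss against unrestricted vector quantization tends to a KL divergence set by the table. Among fixed tables, it vanishes exactly for Gaussian quantiles. Integer and floating-point grids lose an unbounded factor at every width $O(n/\log N)$.

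The lower bound rests on an extension of Hadamard's determinant inequality to products of arbitrary finite grids (Theorem 2), which holds in every dimension and at every resolution.

## 2 Related Work

**Multiple grids and corrections.** IF4 [3] and the PO2 families [1] choose a grid for each block. MXpand [4] runs such choices natively by expanding them to FP6. Thin correction branches appear in SFP4, SVDQuant [5] and BiLoCo [6]. The calibration-error bounds of [7] also cover representations with low-rank corrections. Here we optimize over both encoders and obtain matching constants.

**Limits of quantized products.** Ordentlich and Polyanskiy [8] found the optimal error for Gaussian matrices when the decoder is unrestricted. At a high rate of $R$ nats per entry it is $(2+o(1))e^{-2R}$. Ang, Kim and Pilanci [9] optimize entrywise scalar quantizers, and Sao et al. [10] bound dithered scalar quantization under product-preserving transforms. Our model restricts the decoder and leaves the encoders free.

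**Classical tools.** Point densities and the Panter–Dite constant $\sqrt3\pi/2$ come from high-resolution theory [11]. Our construction adapts the pairwise-independence argument for random linear codes and lattices [12, 13]. Its rate formula is of the usual random-coding type [14]. The integral in Theorem 2 is a form of the Wills functional [15].

## 3 The Power of a Correction GEMM

### 3.1 Problem Setup

Let $w,x\sim\mathcal N(0,I_n)$ be independent weight and activation vectors. Logarithms are natural, $Z$ is a standard normal variable, and $\varphi$ is its density.

For a positive density $\lambda$ with distribution function $F_\lambda$, define the quantile grid
$$B_N(\lambda)=\{F_\lambda^{-1}((i-\tfrac12)/N):1\le i\le N\}.$$
We consider three hardware classes, each closed under invertible affine maps.

- **(P) Programmable table.** Every set of at most $N$ reals is permitted. Let $\Lambda$ be the set of all probability densities.
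- **(F) Fixed table.** The permitted grids are the affine images of $B_N(\lambda_0)$, for a fixed positive, locally Lipschitz density $\lambda_0$. Let $\Lambda$ be the set of affine images of $\lambda_0$. Gaussian $\lambda_0$ is the idea behind NF4 [16].
- **(I) Integer or floating point.** The permitted grids are the affine images of $N$-point uniform or binary floating-point grids.

A **program of width $r$** consists of two encoders,
$$w\mapsto(J,U,z),\qquad x\mapsto(J',V,z'),$$
where $U,V\in\mathbb R^n$ and $z,z'\in\mathbb R^r$ are square-integrable. The encoders may use private randomness. We call the coordinates of $U$ and $V$ *lanes*.

The discrete *metadata* $J$ determines a permitted grid $B_i^J$ for each lane, and we require $U_i\in B_i^J$. This covers scales, zero points and grid selectors. A *weight+activation* program imposes the same requirement on $(J',V)$, while a *weight-only* program leaves $V$ free. The error is
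$$\mathrm{Err}=\frac1n\,\mathbb E\Big(\underbrace{\langle U,V\rangle}_{\text{main GEMM}}+\underbrace{\langle z,z'\rangle}_{\text{correction}}-\langle w,x\rangle\Big)^2 .$$
We assume no linearity of the encoders and no bound on the precision of $z,z'$.

For $u\in[0,\infty]$ and $b,\rho>0$, define
$$\kappa(u)=-\log\int_{-1/2}^{1/2}e^{-us^2}ds,\qquad \Psi_\lambda(b)=\mathbb E\,\kappa\big(b/\lambda(Z)^2\big),$$
$$\Phi(b)=\inf_{\lambda\in\Lambda}\Psi_\lambda(b),\qquad D(\rho)=\sup_{b>0}\frac{\Phi(b)-\rho}{b}.$$
For class (I), set $\Phi=D=\infty$.

### 3.2 Theoretical Analysis

**Theorem 1 (Width–error law).** *Fix one of the three classes. Let $N\to\infty$ with $n/\log N\to\infty$ and $r\log N/n\to\rho\in(0,\infty)$. Every sequence of width-$r$ programs with $H(J)+H(J')=o(n)$ satisfies*
$$\liminf N^2\,\mathrm{Err}\ \ge\ \begin{cases}D(\rho)&\text{(weight-only)},\\ 2D(\rho/2)&\text{(weight+activation)}.\end{cases}$$
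*Whenever the right-hand side is finite, some such sequence attains it as a limit.*

**Proof sketch.** An entropy argument shows that an accurate program has a rigid form. After lanes are rescaled and $o(n)$ nats are revealed, $U$ is a linear image of a nearly Gaussian vector, plus a small error, plus a shift in an $r$-dimensional subspace.

Describing this shift to precision $1/N$ costs at most $r\log N+o(n)$ nats. A rank argument shows that the same budget covers the shifts of *both* operands together.

Once the shift is known, what remains is to round a correlated vector to a product of grids. The next theorem shows that the correlations cannot help. Complete proofs are in Appendix B.

For a finite nonempty $S\subset\mathbb R^n$ and a positive definite $\Sigma$, put
$$\mathcal Z_\Sigma(S)=\int_{\mathbb R^n}\max_{u\in S}\,e^{-(y-u)^\top\Sigma^{-1}(y-u)}\,dy .$$

**Theorem 2 (Hadamard inequality for grids).** *For all finite nonempty $B_1,\dots,B_n\subset\mathbb R$,*
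$$\mathcal Z_\Sigma(B_1\times\dots\times B_n)\le\prod_{i=1}^n\mathcal Z_{\Sigma_{ii}}(B_i).$$

For one-point grids this says $\det\Sigma\le\prod_i\Sigma_{ii}$.

### 3.3 The Information-Theoretic View

The optimal programs store $\log N+\varrho+o(1)$ nats per entry of each quantized operand. Here $\varrho=\rho$ in the weight-only case and $\varrho=\rho/2$ otherwise. At this storage rate, the unrestricted optimum is asymptotically $e^{-2\varrho}/N^2$ per quantized operand, by Shannon's theorem and [8]. So $e^{2\varrho}D(\varrho)$ is the factor lost by these programs.

**Corollary 3.** *In class (P) or (F), suppose $\mathsf G=\inf_{\lambda\in\Lambda}\mathrm{KL}(\varphi\|\lambda)$ is finite.*

1. *We have $e^{2\varrho}D(\varrho)\ge e^{2\mathsf G}$, and $e^{2\varrho}D(\varrho)\to e^{2\mathsf G}$ as $\varrho\to\infty$.*
2. *In class (P), $\mathsf G=0$. In class (F), $\mathsf G=0$ exactly when $\lambda_0$ is Gaussian.*
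3. *For every finite $\varrho$, $e^{2\varrho}D(\varrho)>1$. In class (P), this factor tends to $\sqrt3\pi/2\approx2.72$ as $\varrho\downarrow0$.*

If $\rho$ grows slowly enough with $N$, a Gaussian-quantile table thus attains the unrestricted optimum up to a factor $1+o(1)$, with $r/n\to0$.

## 4 An Optimal Family of Shifted Grids

The format uses blocks of size $g$ of order $\log N$. It has a fixed offset $v_0\in\mathbb R^g$, a fixed direction $v\in\mathbb R^g$, and $k\le N$ shifts. Appendix B.7 draws $v_0$ and $v$ at random and then fixes them.

> **Encoding a block $w_\beta$**
>
> 1. For each rare entry outside a fixed range, move its grid by the nearest integer to the entry. Record this in the metadata.
> 2. For $j=1,\dots,k$, round $w_\beta-jv$ entrywise to the grids $v_{0,i}+B_N(\lambda)$, as moved in step 1.
> 3. Keep the index $j_\beta$ and the rounded vector $U_\beta$ with the least squared error. The block represents $\hat w_\beta=U_\beta+j_\beta v$.

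**Matmul decomposition.** With exact activations,
$$\langle\hat w,x\rangle=\langle U,x\rangle+\sum_\beta j_\beta\langle v,x_\beta\rangle .$$
SFP4 has this form with a constant direction and three shifts. If also $\hat x_\beta=V_\beta+j'_\beta v'$, then
$$\langle\hat w,\hat x\rangle=\langle U,V\rangle+\sum_\beta\Big(j_\beta\langle v,\hat x_\beta\rangle+\langle U_\beta,v'\rangle j'_\beta\Big).\tag{1}$$
The two widths are $n/g$ and $2n/g$.

## 5 Discussion and Conclusions

In the regime studied here, tables and corrections do different jobs. The correction supplies the space-filling gain of vector quantization, and the table supplies the shaping gain. Together they reach the unrestricted limit, so a hardware trellis decoder could not improve the leading constant.

The law also prices the absence of a programmable table. For large $\rho$, a fixed table matches a programmable one with about $\mathsf G\,n/\log N$ extra correction terms per quantized operand. The main open problem is the exact law at a fixed bit width.

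## Appendix A Limitations

Theorem 1 is asymptotic and gives no numerical guarantee at $N=16$. Its metadata assumption excludes a constant rate such as the half bit per entry of NVFP4. The data are white and Gaussian, accumulation is exact, and each output is a single inner product. We give no rate for the divergence in class (I), which may be very slow. The optimal encoder tries up to $N$ roundings per block, and we have not benchmarked it.

## Appendix B Complete Proofs

### B.1 Preliminaries

For the lower bound we fix $b>0$, pass to subsequences freely, and assume $\mathrm{Err}\le C/N^2$. Constants $C$ do not depend on $N$ or on the parameters $\ell,t,\tau$ below. Write $\gamma_k=\mathcal N(0,I_k)$. Conditional divergences are averaged over the conditioning. We use three standard facts.

**(E1)** If $\Xi$ is independent and uniform on $[0,1)^k$, then $H(\lfloor X\rfloor\mid W)=h(\lfloor X\rfloor+\Xi\mid W)$. Consequently, rounding $k$ orthonormal coordinates with second moments $s_j$ to multiples of $\delta$ has squared error at most $k\delta^2$ and entropy at most $Ck+\frac12\sum_j\log(1+s_j/\delta^2)$.

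**(E2)** If $s_j\ge0$ and $\sum_{j\le k}s_j\le Cn$, then $\sum_{j\le k}\log(1+s_j)\le k\log(1+Cn/k)$. This is $o(n)$ when $k=o(n)$.

**(E3)** (Entropic Brascamp–Lieb inequality [17].) If nonzero vectors $g_i\in\mathbb R^k$ satisfy $\sum_i g_ig_i^\top\preceq tI$, then every random vector $X$ satisfies
$$\sum_i|g_i|^2\,\mathrm{KL}\big(\langle g_i,X\rangle/|g_i|\;\big\|\;\gamma_1\big)\le t\,\mathrm{KL}(X\|\gamma_k).$$

The function $\kappa$ is increasing and concave, with $\kappa(0)=0$ and $\kappa'(0)=1/12$. Also,
$$\kappa(u)=\tfrac12\log(u/\pi)-\log\operatorname{erf}(\sqrt u/2).\tag{2}$$

**Lemma 4.** *Let $B_N$ be permitted grids, and let $\delta_N\to0$, $N\delta_N\to\infty$ and $A_N\to\infty$. Put $\lambda_N(y)=|B_N\cap[y-\delta_N/2,y+\delta_N/2]|/(N\delta_N)$. Then*
$$\liminf\ \mathbb E\min\{\kappa(b/\lambda_N(Z)^2),A_N\}\ge\Phi(b).$$

*Proof.* In class (P), the function $\lambda'=(1-\varepsilon)\lambda_N+\varepsilon\varphi$ has integral at most 1, and
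$$\kappa(b/\lambda'^2)\le(1-\varepsilon)^{-2}\min\{\kappa(b/\lambda_N^2),A_N\}+\big(\kappa(b/(\varepsilon\varphi)^2)-A_N\big)_+ .$$
By (2), the Gaussian mean of the last term tends to zero. Let $\varepsilon\to0$.

In class (F), pass to a subsequence. If the affine maps converge to an invertible map, then $\lambda_N$ converges pointwise to a member of $\Lambda$, and Fatou's lemma applies. Otherwise, $B_N$ has $o(N)$ points in every compact set that avoids one exceptional point. Then $\lambda_N(Z)\to0$ in probability, and the expectation diverges.

In class (I), a grid of bounded diameter leaves $\lambda_N=0$ on a set of Gaussian measure bounded below. If the diameter diverges and the exponent width is bounded, every gap is at least a constant times $\mathrm{diam}/N$, so bounded intervals contain $o(N)$ points. If the exponent width diverges, a compact set away from the grid's centre meets $O(1)$ binades, each with $o(N)$ points. The expectation diverges in all three cases. ∎

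### B.2 Proof of Theorem 2

By induction it suffices to prove
$$\mathcal Z_\Sigma(S\times B)\le\mathcal Z_{\Sigma'}(S)\,\mathcal Z_{\Sigma_{nn}}(B)$$
for finite $S\subset\mathbb R^{n-1}$, where $\Sigma'$ is the leading principal submatrix. Rescale so that $\Sigma=\left(\begin{smallmatrix}\Sigma'&v\\v^\top&1\end{smallmatrix}\right)$. For $y\in\mathbb R^{n-1}$, put
$$G_y(t)=t^2+\min_{s\in S}(y-tv-s)^\top(\Sigma'-vv^\top)^{-1}(y-tv-s).$$
Let $m(y)=\min_tG_y(t)$ and $\omega=e^{-m}$. Completing the square gives
$$\int\omega=\mathcal Z_{\Sigma'}(S),\qquad \mathcal Z_\Sigma(S\times B)=\iint\max_{t\in\theta-B}e^{-G_y(t)}\,d\theta\,dy .$$

For $h>0$, let $d_y(h)$ be the diameter of $\{t:G_y(t)\le m(y)+h^2\}$. Every $t$ in this set satisfies
$$m(y\mp hv)\le G_{y\mp hv}(t\mp h)=G_y(t)\mp2th+h^2\le m(y)+2h^2\mp2th .$$
The two signs bound $t$ from above and from below, so
$$d_y(h)\le2h+\frac{2m(y)-m(y+hv)-m(y-hv)}{2h}.$$
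Since $e^u\ge1+u$, we have $\omega(y)(m(y)-m(y'))\le\omega(y')-\omega(y)$. Multiply the diameter bound by $\omega(y)$ and integrate. Translation invariance gives
$$\int\omega(y)\,d_y(h)\,dy\le2h\int\omega .$$

Let $\mathcal V(s)$ be the length of $B+[0,s]$. It equals $s+\sum\min(s,\text{gap})$, summed over the gaps of $B$, so it is increasing and concave. The layer-cake formula and Jensen's inequality give
$$\mathcal Z_\Sigma(S\times B)\le\int_0^\infty2he^{-h^2}\int\omega(y)\mathcal V(d_y(h))\,dy\,dh\le\Big(\int\omega\Big)\int_0^\infty2he^{-h^2}\mathcal V(2h)\,dh .$$
The last integral is $\mathcal Z_1(B)$. ∎

### B.3 Normalizing the Lanes

Project each $w_i$ in $L^2$ onto the span of the entries of $(U,z)$. Let $Q$ be the second-moment matrix of the residual, with eigenvalues $q_1\ge\dots\ge q_n$. Define $Q'$ in the same way for $x$. The output lies in the tensor product of the two spans, so
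$$n\,\mathrm{Err}\ge n-\operatorname{tr}(I-Q)(I-Q').$$
The right side is monotone in $0\preceq Q,Q'\preceq I$. Setting $Q'=0$, or deleting the eigenvalues above $1/N$, gives
$$n\,\mathrm{Err}\ge\operatorname{tr}Q,\qquad n\,\mathrm{Err}\ge\Big(1-\frac1N\Big)\Big(\sum_{q_j\le1/N}q_j+\sum_{q'_j\le1/N}q'_j\Big).\tag{3}$$

The next lemma deals with ill-conditioned transforms and with grids that have several widely separated scales.

**Lemma 5.** *Along a subsequence, one can rescale the lanes of $U$ and find a discrete $W$ that determines $J$, with $H(W)=o(n)$, such that $\Gamma=\operatorname{Cov}(U-\mathbb E[U\mid W])$ satisfies:*

1. $\operatorname{tr}\Gamma\le Cn$.
2. *For each $\delta\in(0,1/4)$, at most $Cn/\log(1/\delta)$ eigenvalues of $\Gamma$ lie below $\delta$, once $N$ is large.*

*Proof.* Write the projection of $w$ as $AU+A'z$. Let $\Pi$ project onto the orthogonal complement of the range of $A'$. Then $\Pi$ has rank $n'\ge n-r$, and $\mathbb E|\Pi(w-AU)|^2\le Cn/N^2$.

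The Gaussian rate–distortion bound gives $H(U\mid J)\ge n\log N-Cn$. Since $H(U_i\mid J)\le\log N$,
$$\sum_iH(U_i\mid J)-H(U\mid J)\le Cn.\tag{4}$$

*Step 1: choose the scales.* Fix an integer $\ell\ge3$. All but $o(n)$ lanes have $H(U_i\mid J)>\log\ell$. As the integer $s$ grows, $H(\lfloor2^sU_i\rfloor\mid J)$ rises from at most $\log2$ to $H(U_i\mid J)$, in steps of at most $\log2$.

We can therefore scale so that $H(\lfloor U_i\rfloor\mid J)\le\log\ell+1$ for every lane, and $H(\lfloor U_i\rfloor\mid J)\ge\log\ell$ for all but $o(n)$ lanes. The left side of (4) cannot increase under coordinatewise maps. Hence, for large $N$,
$$H(\lfloor U\rfloor\mid J)\ge n\log\ell-Cn.\tag{5}$$

Take a singular value decomposition of the rescaled $\Pi A$. It gives an orthogonal matrix $O$ with columns $o_j$, coordinates $c=O^\top U$, and independent standard normals $y_j$ with
$$y_j=a_jc_j+e_j\quad(j\le n'),\qquad\mathbb E|e|^2\le Cn/N^2 .$$
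Put $\mu_j=a_j^{-2}\in(0,\infty]$, and $\mu_j=\infty$ for $j>n'$.

*Step 2: few $\mu_j$ are large.* Predict $y_j$ by $a_j(O^\top\lfloor U\rfloor)_j$. The mean squared error is at most $s_j\max(a_j^2,N^{-2})$, where $\sum_js_j\le Cn$. Apply the rate–distortion bound to the coordinates with $a_j<1$, and use $H(\lfloor U\rfloor)\le(\log\ell+2)n$ and $r\log N\le Cn$. This gives
$$\sum_j\log_+\min(\mu_j,N^2)\le Cn\log\ell .$$
Along a subsequence, the empirical law of the $\mu_j$ thus converges to a law $\nu$ with $\int\log_+\mu\,d\nu<\infty$. In particular, $\nu([\tau,\infty])\log\tau\to0$.

*Step 3: describe the large modes.* Let $\tau\ge1$, $\mathcal S=\{j:\mu_j>\tau\}$ and $k=|\mathcal S|$. By Cauchy–Binet, some set $\mathcal R$ of $k$ rows has $\det(O_{\mathcal R\mathcal S})^2\ge\binom nk^{-1}$.

Take $\Xi$ as in (E1). Because $\mathbb E|c_{\mathcal S^c}|^2\le C\tau n$, the vector $O_{\mathcal R\mathcal S}(\lfloor c_{\mathcal S}\rfloor+\Xi)-\lfloor U_{\mathcal R}\rfloor$ has second moment at most $C\tau n$. Therefore
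$$H(\lfloor c_{\mathcal S}\rfloor\mid J)\le k(\log\ell+1)+\frac k2\log\frac{C\tau n}k+\frac12\log\binom nk .$$
By Step 2, $W=(J,\lfloor c_{\mathcal S}\rfloor)$ has entropy $o(n)$ whenever $\tau=\tau_N\le N$ tends to infinity slowly enough. For such $\tau$,
$$U=\sum_{j\notin\mathcal S}\sqrt{\mu_j}\,y_jo_j+\sum_{j\in\mathcal S}\lfloor c_j\rfloor o_j+\epsilon,\qquad\mathbb E|\epsilon|^2=o(n).\tag{6}$$

*Step 4: bound the variance.* Fix $t$. Let $Y=\sum_{\mu_j\le t}\sqrt{\mu_j}\,y_jo_j$ and $v_i=\operatorname{Var}Y_i\le t$. Let $\mathcal F$ consist of $W$ and the remaining $y_j$.

By independence, $I((y_j)_{\mu_j\le t};\mathcal F)\le H(W)$. So (E3) gives $\sum_iv_iI(Y_i;\mathcal F)=o(n)$. Hence all but $o(n)$ of the lanes with $v_i\ge1$ have $I(Y_i;\mathcal F)\le1$ and $\mathbb E\epsilon_i^2\le1$. For these lanes, (6) yields
$$\tfrac12\log v_i\le h(Y_i\mid\mathcal F)+C\le H(\lfloor U_i\rfloor\mid J)+C\le\log\ell+C .$$
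Thus $\sum_{\mu_j\le t}\mu_j=\sum_iv_i\le C\ell^2n+o(n)$ for every fixed $t$. After slowing $\tau_N$ further, this also holds at $t=\tau_N$. Now (6) gives $\operatorname{tr}\Gamma\le C\ell^2n$.

*Step 5: conclude.* Bound $h(\lfloor U\rfloor+\Xi\mid W)$ by its cross-entropy against $\mathcal N(\mathbb E[U\mid W],I+\Gamma)$. With (5), this gives $\frac12\log\det(I+\Gamma)\ge n\log\ell-Cn$. After dividing all lanes by $\ell$,
$$\operatorname{tr}\Gamma\le Cn,\qquad\log\det(\Gamma+\ell^{-2}I)\ge-Cn .$$
For each $\ell$, choose one large index $N$ at which these bounds hold and $H(W)\le n/\ell$. Both claims follow along this subsequence. ∎

### B.4 Signal and Shift

From now on the lanes are normalized by Lemma 5. Write $X^\circ=X-\mathbb E[X\mid W]$ and $S=\operatorname{Cov}(w^\circ)\preceq I$. Since $h(w\mid W)\ge h(\gamma_n)-H(W)$, we have $\log\det S\ge-o(n)$.

Enlarge the span of $(U^\circ,z^\circ)$ to dimension $n+r$, adding independent normals if necessary. By the singular value decomposition, this span has an orthonormal basis $(f_1,\dots,f_n,a_1,\dots,a_r)$, and the span of $w^\circ$ has an orthonormal basis $(\xi_1,\dots,\xi_n)$, with
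$$\mathbb E\,\xi_if_j=\delta_{ij}\cos\theta_j,\qquad\mathbb E\,\xi_ia_j=0,\qquad\tfrac\pi2\ge\theta_1\ge\dots\ge\theta_n\ge0 .$$
In these bases,
$$U^\circ=Tf+La,\qquad TT^\top+LL^\top=\Gamma .$$
We call $La$ the *shift*. The vector $\xi$ is a rotation of $S^{-1/2}w^\circ$, so $\mathrm{KL}(\xi\mid W\,\|\,\gamma_n)=o(n)$.

The residual covariance of $w^\circ$ is at most $Q$. Hence $\sin^2\theta_j$ is at most the $j$-th eigenvalue of $S^{-1/2}QS^{-1/2}$.

Choose $\eta_N\to0$ so that only $k_0=o(n)$ eigenvalues of $S$ lie below $1-\eta_N$. Interlacing gives $\sin^2\theta_{j+k_0}\le q_j/(1-\eta_N)$. Let $k=k_0+\#\{j:q_j>1/N\}=o(n)$.

The entries of $d=\xi-f$ are uncorrelated, with $\mathbb Ed_j^2=2(1-\cos\theta_j)$. Split $d=d^{\rm hi}+d^{\rm lo}$ into its first $k$ entries and the rest. Then
$$\mathcal E:=\mathbb E|d^{\rm lo}|^2\le(1+o(1))\sum_{q_j\le1/N}q_j.\tag{7}$$
Also, $I+N^2S^{-1/2}QS^{-1/2}\preceq S^{-1/2}(I+N^2Q)S^{-1/2}$. Taking products of the top $k$ eigenvalues and using (E2),
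$$\sum_{j\le k}\log(1+N^2\sin^2\theta_j)\le-\log\det S+\sum_{j\le k}\log(1+N^2q_j)=o(n).\tag{8}$$

For a set $\mathcal I$ of lanes, let $L_{\mathcal I}$ be the corresponding rows of $L$. Define the description length of the shift by
$$R(\mathcal I)=\tfrac12\log\det(I+N^2L_{\mathcal I}^\top L_{\mathcal I}).$$
Let $p(s)\le r$ count the singular values of $L_{\mathcal I}$ that are at least $N^{-s}$. Since $\|L\|_F^2\le Cn$, (E2) gives
$$R(\mathcal I)=\log N\int_0^1p(s)\,ds+o(n)\le\rho n+o(n).\tag{9}$$

### B.5 The Bound for One Operand

**Proposition 6.** *If $|\mathcal I|=n-o(n)$, then $\liminf\big(bN^2\mathcal E+R(\mathcal I)\big)/n\ge\Phi(b)$.*

*Proof.* Fix a large $t$, and put $\Delta=1/\log N$. Let $P_t$ project onto the right singular vectors of $T$ whose squared singular value is at most $t$. Its corank is at most $Cn/t$. We have
$$U=\mathbb E[U\mid W]+T\xi-TP_td^{\rm lo}-\underbrace{\big(Td^{\rm hi}+T(I-P_t)d^{\rm lo}-La\big)}_{\zeta}.\tag{10}$$

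*Step 1: discard degenerate lanes.* Let $\Pi$ project onto the eigenvectors of $TT^\top$ with eigenvalue at least $\Delta$. By Lemma 5, its corank is $o(n)$. By Cauchy–Binet, some principal minor of $\Pi$ of size $n-o(n)$ is at least $e^{-o(n)}$. Since $\Pi\preceq I$, so are all of its principal subminors.

Shrink $\mathcal I$ to lie in this set of lanes, which can only decrease $R(\mathcal I)$. From $T_{\mathcal I}T_{\mathcal I}^\top\succeq\Delta\Pi_{\mathcal I\mathcal I}$ we get
$$\log\det\big(I+\Delta^2(T_{\mathcal I}T_{\mathcal I}^\top)^{-1}\big)\le n\Delta+o(n).$$
Adding $L_{\mathcal I}L_{\mathcal I}^\top$ to $T_{\mathcal I}T_{\mathcal I}^\top+\Delta^2I$ raises its log-determinant by at most $r\log(1+Cn/(r\Delta^2))=o(n)$. Hence
$$\log\det(\Gamma_{\mathcal I\mathcal I}+\Delta^2I)\le\log\det(T_{\mathcal I}T_{\mathcal I}^\top)+o(n).\tag{11}$$

*Step 2: describe $\zeta$.* Round its three terms to step $1/N$, using (E1).

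- Round $Td^{\rm hi}$ in its covariance eigenbasis. With $T_j$ the columns of $T$, Hadamard's inequality bounds the entropy by $Ck+\frac12\sum_{j\le k}\log(1+N^2|T_j|^2\mathbb Ed_j^2)$. This is $o(n)$ by (8) and (E2).
- Round $T(I-P_t)d^{\rm lo}$ in the left singular basis of $T$. By (E2), the entropy is at most $Cn(\log t)/t$.
- Round $L_{\mathcal I}a$ in its covariance eigenbasis. The entropy is at most $R(\mathcal I)+Cr$.

The first two estimates use $\log(1+uv)\le\log(1+u)+\log(1+v)$.

Let $W^+$ consist of $W$ and these descriptions, and let $\hat\zeta$ be the resulting estimate of $\zeta_{\mathcal I}$. Then
$$H(W^+)\le R(\mathcal I)+\frac{Cn}{\sqrt t}+o(n),\qquad N^2\,\mathbb E|\zeta_{\mathcal I}-\hat\zeta|^2\le\frac{Cn}t+o(n).$$

*Step 3: an entropy lower bound.* Let $\Xi$ be independent and uniform on $[-\Delta/2,\Delta/2]^{\mathcal I}$. Define
$$M=U_{\mathcal I}+\Xi,\qquad Y=U_{\mathcal I}+T_{\mathcal I}P_td^{\rm lo}+\zeta_{\mathcal I}-\hat\zeta .$$
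By (10), $Y$ is $T_{\mathcal I}\xi$ plus a function of $W^+$. So
$$h(Y\mid W^+)\ge\tfrac12\log\det(2\pi e\,T_{\mathcal I}T_{\mathcal I}^\top)-H(W^+)-o(n).$$
Moreover,
$$I(Y;M\mid W^+)\le h(M\mid W)-|\mathcal I|\log\Delta\le\tfrac12\log\det\big(2\pi e(\Gamma_{\mathcal I\mathcal I}+\Delta^2I)\big)-|\mathcal I|\log\Delta .$$
Subtracting and using (11),
$$h(Y\mid M,W^+)\ge|\mathcal I|\log\Delta-H(W^+)-o(n).\tag{12}$$

*Step 4: an entropy upper bound.* Put $\Sigma=T_{\mathcal I}P_tT_{\mathcal I}^\top+t^{-1/2}I$. Its diagonal entries are $\sigma_i^2=v_i+t^{-1/2}$, where $v_i=(TP_tT^\top)_{ii}\le t$. By the definition of $Y$,
$$(Y-U_{\mathcal I})^\top\Sigma^{-1}(Y-U_{\mathcal I})\le|d^{\rm lo}|^2+\sqrt t\,|\zeta_{\mathcal I}-\hat\zeta|^2 .$$
Given $(M,W^+)$, lane $i$ lies in the known set $\tilde B_i=B_i^J\cap[M_i-\Delta/2,M_i+\Delta/2]$. Take the cross-entropy of $Y$ against the normalized integrand of $\mathcal Z_{\Sigma/(bN^2)}(\prod_i\tilde B_i)$, and apply Theorem 2:
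$$h(Y\mid M,W^+)\le bN^2\mathcal E+\frac{Cn}{\sqrt t}+o(n)+\sum_{i\in\mathcal I}\mathbb E\log\mathcal Z_{\sigma_i^2/(bN^2)}(\tilde B_i).\tag{13}$$

Let $\hat\lambda_i(y)=|B_i^J\cap[y-\Delta/2,y+\Delta/2]|/(N\Delta)$, and put $K_i(y)=\kappa\big(b/(\sigma_i\hat\lambda_i(y))^2\big)$. The $s$-neighbourhood of $\tilde B_i$ has length at most $\min(2s|\tilde B_i|,\Delta)+2s$. Integrating over $s$ gives
$$\mathcal Z_{\sigma_i^2/(bN^2)}(\tilde B_i)\le\Delta\,e^{-K_i(M_i)}+\sigma_i\sqrt{\pi/b}\,/N .$$
Combine this with (12) and (13). For $A_N\to\infty$ slowly enough,
$$bN^2\mathcal E+R(\mathcal I)+\frac{Cn}{\sqrt t}+o(n)\ge\sum_{i\in\mathcal I}\mathbb E\min\{K_i(M_i),A_N\}.\tag{14}$$

*Step 5: the $M_i$ are nearly Gaussian.* Repeat Step 2 on all lanes with $t=N$, but round $La$ only to step $\Delta$. Together with $W$, this gives a variable $W^-$ of entropy $o(n)$. Since $\mathbb E|TP_Nd^{\rm lo}|^2\le Cn/N$, equation (10) becomes
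$$U=T\xi+u(W^-)+\epsilon,\qquad\mathbb E|\epsilon|^2=o(n\Delta^2).$$
Replacing $M_i$ by $M_i-\epsilon_i$ changes the law of $(J,M_i)$ by at most $\mathbb E|\epsilon_i|/\Delta$ in total variation. These changes sum to $o(n)$.

Return to the fixed $t$, and let $\mathcal F=(W^-,(I-P_t)\xi,\Xi)$. Then $M_i-\epsilon_i$ is $(TP_t\xi)_i$ plus a function of $\mathcal F$. By the chain rule, the conditional divergence of $P_t\xi$ given $\mathcal F$ from the standard Gaussian on its range is $o(n)$.

Consider the lanes with $v_i\ge t^{-1/4}$. By (E3) and Pinsker's inequality, the total variation distances between the conditional laws of $(TP_t\xi)_i$ and $\mathcal N(0,v_i)$ sum to $o(n)$ over these lanes. Slow $A_N$ so that both total variation errors contribute $o(n)$ to (14).

Concavity gives $\kappa(\alpha u)\ge\alpha\kappa(u)$ for $\alpha\le1$. Applying Lemma 4 to the standardized grids, each of these lanes therefore contributes at least
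$$\frac{v_i}{\sigma_i^2}\big(\Phi(b)-o(1)\big)\ge(1-t^{-1/4})\big(\Phi(b)-o(1)\big).$$
The $o(1)$ is uniform, since Lemma 4 holds for every sequence of grids. If $\Phi(b)=\infty$, the contributions diverge.

It remains to count the other lanes. The matrix $TP_tT^\top$ differs from $\Gamma$ by rank at most $r+Cn/t$. By Lemma 5, at most $Cn/\log t$ of its eigenvalues lie below $2t^{-1/4}$. A lane with $v_i<t^{-1/4}$ has diagonal entry at least $1/2$ in the projection onto those eigenvectors. So there are at most $Cn/\log t$ such lanes. Let $N\to\infty$, and then $t\to\infty$. ∎

By (3), (7), (9) and Proposition 6, every weight-only program has $b\liminf N^2\mathrm{Err}+\rho\ge\Phi(b)$ for all $b>0$. This is the first lower bound of Theorem 1.

### B.6 The Operands Share the Correction

Apply B.3 and B.4 to both operands, and use primes for the activations.

**Proposition 7.** *There is a set $\mathcal I$ of $n-o(n)$ lanes with $R(\mathcal I)+R'(\mathcal I)\le\rho n+o(n)$.*

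*Proof.* Call a rank *negligible* if it is $o(n/\log N)$. Write $X\lesssim N^s$ if a change of negligible rank brings the operator norm of $X$ down to $N^{s+o(1)}$. This holds whenever $\|X\|_F^2\le CnN^{2s}$.

Before normalization, write the two centred encoder outputs in $\mathbb R^{n+r}$ as $G\binom fa$ and $G'\binom{f'}{a'}$. Let $E,E'$ be the maps that select and rescale the $n$ lanes. Then $EG=[T\ L]$, $E'G'=[T'\ L']$, and $\Omega=E'E^\top$ is diagonal. Put $K=G^\top G'$.

The product $\binom{G^\top}{E'}\,[\,G'\ \ E^\top]$ has rank at most $n+r$. After reordering its blocks, it reads
$$\mathcal M=\begin{pmatrix}L^\top&K_{af'}&K_{aa'}\\T^\top&K_{ff'}&K_{fa'}\\\Omega&T'&L'\end{pmatrix}.$$

Centring both operands cannot increase the mean squared error. Expand the centred error in products of basis elements. Bessel's inequality shows that $K$ is within $C\sqrt n/N$, in Frobenius norm, of the matrix whose only nonzero block is
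$$K_1=\mathbb E[fw^{\circ\top}]\,\mathbb E[x^\circ f'^\top].$$
Hence the three blocks above the diagonal of $\mathcal M$ are $\lesssim N^{-1}$.

Up to rotations, $K_1$ is the product of $\operatorname{diag}(\cos\theta_j)$, $S^{1/2}$, $S'^{1/2}$ and $\operatorname{diag}(\cos\theta'_j)$. By (8) and the determinant bounds on $S,S'$, each factor has an inverse of norm $N^{o(1)}$ after a change of negligible rank. The same therefore holds for $K_{ff'}$. Also, $T,T'\lesssim1$.

The submatrix $\left(\begin{smallmatrix}T^\top&K_{ff'}\\\Omega&T'\end{smallmatrix}\right)$ has rank at most $n+r$. Its Schur complement shows that $\Omega$ is a matrix of norm $N^{o(1)}$ plus a matrix of rank $o(n)$. Since $\Omega$ is diagonal, its entries are at most $N^{o(1)}$ in absolute value on a set $\mathcal I$ of $n-o(n)$ lanes. Restrict $\mathcal M$ to these lanes.

Fix $s,s'\ge0$ with $s+s'<1$. Compress the first block row and column to the $p(s)$ leading singular directions of $L_{\mathcal I}$. Compress the last block row and column to the $p'(s')$ leading singular directions of $L'_{\mathcal I}$.

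After a change of negligible rank, the block lower-triangular part of this square matrix has an inverse of norm at most $N^{s+s'+o(1)}$. The remaining part has norm at most $N^{-1+o(1)}$. The changed matrix is therefore invertible, and comparing ranks gives
$$p(s)+p'(s')\le r+o(n/\log N).$$
Take $s'=1-\varepsilon-s$ and integrate over $s\in[0,1-\varepsilon]$. Since $p,p'\le r$, equation (9) gives $R(\mathcal I)+R'(\mathcal I)\le(1+\varepsilon)\rho n+o(n)$. Let $\varepsilon\to0$. ∎

Add the bounds of Proposition 6 for the two operands, and use (3), (7) and Proposition 7. This gives $b\liminf N^2\mathrm{Err}+\rho\ge2\Phi(b)$ for all $b>0$, which is the second lower bound of Theorem 1.

### B.7 Attaining the Bounds

Suppose $D(\rho)<\infty$. Then some $\Psi_\lambda$ is finite. It is concave and tends to zero with $b$, so $D$ is finite and convex, hence continuous, on $(0,\infty)$.

We may restrict $\Lambda$ to positive, locally Lipschitz densities. In class (P), mollify $\lambda$, mix in $\varepsilon\varphi$, and use dominated convergence. Fix such a $\lambda$ with finite $\Psi_\lambda$, fix $b>0$, and set
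$$\delta=\Psi_\lambda'(b),\qquad\varrho=\Psi_\lambda(b)-b\delta .$$

**Outliers.** Subtract the nearest integer from each entry outside $[-R_0,R_0]$, and record that integer in the metadata. As $R_0\to\infty$, the metadata rate tends to zero. The values of $\delta$ and $\varrho$ for the modified entries also converge to the original ones. We may thus work with entries in $[-R_0,R_0]$, where every rounding error is $O(1/N)$.

**One block.** Fix a small $\varepsilon>0$, and put
$$k=\lfloor N^{1-4\varepsilon}\rfloor,\qquad g=\lfloor\log k/(\varrho+\varepsilon)\rfloor .$$
Draw $v_0$ uniformly from $[0,N^{-\varepsilon}]^g$ and, independently, $v$ uniformly from $[0,N^{\varepsilon-1}]^g$. Let $\tau_j=v_0+jv$.

The *phase* of a real number $y$ is the signed distance from $NF_\lambda(y)-\frac12$ to the nearest integer. Fix a block $w$, and let $\phi_{ji}$ be the phase of $w_i-\tau_{ji}$. The rounding error of this entry is at most $(1+o(1))|\phi_{ji}|/(N\lambda(w_i))$.

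Suppose $y$ is uniform on a subinterval of $[-R_0-1,R_0+1]$ of length between $N^{\varepsilon-1}$ and $2N^{-\varepsilon}$. Since $\lambda$ is positive and Lipschitz there, the phase of $y$ has density $1+O(N^{-\varepsilon})$. Conditioning on $v$ shows that this applies to each $\phi_{ji}$.

Now let $j\ne j'$. The density of $(\tau_{ji},v_i)$ is at most $1+N^{-2\varepsilon}$ times the uniform density on $[0,N^{-\varepsilon}+N^{-3\varepsilon}]\times[0,N^{\varepsilon-1}]$. Under that uniform law, $\tau_{j'i}=\tau_{ji}+(j'-j)v_i$ is conditionally uniform on an interval of admissible length. So $(\phi_{ji},\phi_{j'i})$ has density at most $1+O(N^{-\varepsilon})$. Over $g=O(\log N)$ independent coordinates, these factors multiply to $1+o(1)$.

Call $j$ *good* if $\sum_i\phi_{ji}^2/\lambda(w_i)^2\le g(\delta+\varepsilon)$. Let $\pi(w)$ be the probability of this event for independent uniform phases. To bound it, tilt phase $i$ by $\exp(-b\phi^2/\lambda(w_i)^2)$. With probability tending to one over $w$, the tilted sum concentrates at $g\delta$, by the law of large numbers. Undoing the tilt gives $\pi(w)\ge e^{-g(\varrho+o(1))}$, and so $k\pi(w)\to\infty$.

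The number of good indices has mean $(1+o(1))k\pi$ and second moment at most $(1+o(1))(k\pi+k^2\pi^2)$. A good index therefore exists with probability tending to one. By averaging, some fixed $(v_0,v)$ has mean squared error at most $(\delta+\varepsilon+o(1))/N^2$ per entry.

Its normalized width $\log N/g$ tends to $(\varrho+\varepsilon)/(1-4\varepsilon)$. The $o(n)$ entries left over after forming blocks are rounded without a shift.

**The whole curve.** Let $\mathcal A$ be the closure of the set of pairs (normalized width, $N^2\cdot$error) reached by splitting the coordinates among finitely many such formats, with arbitrarily small metadata rate. Include all coordinatewise larger pairs. Then $\mathcal A$ is convex and lies in the positive quadrant. We have shown that $\inf_{\mathcal A}(\varrho+b\delta)\le\Phi(b)$ for every $b>0$.

If $(\rho',D(\rho'))\notin\mathcal A$, a separating line would give $\rho'+bD(\rho')<\Phi(b)$ for some $b>0$. This contradicts the definition of $D$. Letting $\rho'\uparrow\rho$, and varying the parameters slowly with $N$, proves attainment in the weight-only case.

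**Two operands.** Use formats of normalized width just below $\rho/2$, together with the decomposition (1). Replace each $\hat w_i$ by its least-squares affine fit to $w_i$. This keeps the grids permitted and does not increase the error. The error $e=\hat w-w$ now has mean zero, and $\mathbb E\,e_iw_i=-\mathbb Ee_i^2=O(N^{-2})$.

For $x$, use the same quantizer conjugated by a diagonal sign matrix, and write $e'=\hat x-x$. The output error is
$$\langle e,x\rangle+\langle w,e'\rangle+\langle e,e'\rangle .$$
Each of the first two terms has second moment $\mathbb E|e|^2$. Averaged over the signs, their covariance is $\sum_i(\mathbb E\,e_iw_i)^2=O(n/N^4)$, and we fix signs that do at least this well. By independence of the blocks, the last term has second moment $O(ng/N^4)=o(n/N^2)$. Hence $N^2\mathrm{Err}\to2D(\rho/2)$, which completes the proof of Theorem 1. ∎

### B.8 Proof of Corollary 3

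By (2),
$$\Psi_\lambda(b)=\tfrac12\log(2eb)+\mathrm{KL}(\varphi\|\lambda)-\mathbb E\log\operatorname{erf}\!\Big(\frac{\sqrt b}{2\lambda(Z)}\Big).\tag{15}$$
The last term is nonnegative and decreases to zero as $b\to\infty$, since $\mathbb E\log_+\lambda(Z)<\infty$. Thus $\Phi(b)-\frac12\log(2eb)$ decreases to $\mathsf G$. For every constant $c$,
$$\sup_{b>0}\frac{\frac12\log(2eb)+c-\varrho}b=e^{2c-2\varrho}.$$
Bounded values of $b$ give negative terms in the definition of $D$ once $\varrho$ is large. This proves part 1.

In class (P), take $\lambda=\varphi$. In class (F), if $\mathsf G=0$, Pinsker's inequality makes $\lambda_0$ an $L^1$ limit of Gaussian densities, so it is Gaussian. The converse is immediate. This proves part 2.

If $\mathrm{KL}(\varphi\|\lambda)\to0$ along a sequence, then $\lambda\to\varphi$ in $L^1$, and Fatou's lemma keeps the last term of (15) away from zero. So $\Phi(b)>\frac12\log(2eb)$. Taking $b=e^{2\varrho}/2$ gives $D(\varrho)>e^{-2\varrho}$.

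Finally, $D(0+)=\sup_b\Phi(b)/b$. In class (P), the bound $\kappa(u)\le u/12$ and the choice $\lambda\propto\varphi^{1/3}$ give
$$D(0+)\le\tfrac1{12}\Big(\int\varphi^{1/3}\Big)^3=\sqrt3\pi/2 .$$
Conversely, for every $\alpha>0$,
$$\frac{\Phi(b)}b\ge\int\inf_{y>0}\Big[\varphi(s)\frac{\kappa(b/y^2)}b+\alpha y\Big]ds-\alpha .$$
As $b\downarrow0$, the integrand increases to $\inf_y[\varphi(s)/(12y^2)+\alpha y]$, which is attained at $y=(\varphi(s)/(6\alpha))^{1/3}$. Choose $\alpha$ so that this minimizer integrates to one. The right side then tends to $\sqrt3\pi/2$, which proves part 3. ∎
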